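# A short proof of the factor two bound for flows over time with load-dependent transit times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhler and Skutella proved that temporally repeated flows approximate quickest $s$-$t$-flows with load-dependent transit times within a factor of $2$, provided that the steady-state load of each arc is a convex function of its flow rate. They also showed that a factor of $2+\varepsilon$ is attainable in polynomial time. We give a short proof of both statements. The first follows by counting the flow that is under way at a single moment. For the second, we assume that transit times can be evaluated efficiently and solve one explicit linear program. No algorithm for convex cost flows and no integrality argument is needed.

**Key words.** flow over time, quickest flow, temporally repeated flow, congestion, approximation algorithm

**AMS subject classifications.** 90B10, 90B20, 90C35, 68W25

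## 1. Introduction

Vehicles on a crowded road move more slowly than vehicles on an empty one. Köhler and Skutella [10] built this effect into the theory of flows over time by letting the speed on an arc depend on its *load*, the amount of flow currently on it. Finding a quickest flow then becomes strongly NP-hard. Their main theorem [10, Theorem 3.3] states that, under a convexity assumption, feeding a few paths at constant rates loses a factor of at most $2$. This note simplifies its proof.

**Problem definition and notation.** Let $G=(V,E)$ be a directed network with $m$ arcs, capacities $u_e>0$, source $s$, and sink $t$. The task is to move $D>0$ units from $s$ to $t$ as quickly as possible. A *static flow* is a vector $x$ with $0\le x_e\le u_e$ that obeys flow conservation at all nodes except $s$ and $t$. Its *value* $|x|$ is the net inflow at $t$. At a steady rate $z$, arc $e$ has transit time $\tau_e(z)$ and therefore load $c_e(z):=z\,\tau_e(z)$. For any nonnegative vector $x$, whether or not it is a flow, we write

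$$C(x):=\sum_{e\in E}c_e(x_e).$$

**Existing results.** Temporally repeated flows go back to Ford and Fulkerson [6], who proved them optimal for fixed transit times. Fleischer and Skutella [5] obtained approximations by averaging a flow over time into a static flow and then repeating it. The related model of inflow-dependent transit times is treated in [7, 9] by discretizing the transit time functions.

The only earlier proof of the load-dependent theorem known to us is the one in [10]. It shows that $c_e^{-1}$ is concave, uses this to compare two averages (the average rate flow and the average load flow), and bounds the total transit time of all flow units. Its algorithm calls the capacity scaling method of Ahuja and Orlin [1] for an integral maximum flow under a convex budget. This requires a bound on the integrality gap and a rescaling of the instance that makes the gap negligible.

**The new proof.** At no moment can more than $D$ units be under way. Hence the vector of "load times speed" always lies in the convex set $\{x: C(x)\le D\}$. So does its time average, which is a static flow of value $D/T$ if the time horizon is $T$. Running this static flow for time $2T$ injects $2D$ units. At most $D$ of them are still under way, so at least $D$ have arrived. To compute such a static flow approximately, we restrict each arc to mixtures of geometrically spaced rates, which gives a linear program.

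This dispenses with the concavity of $c_e^{-1}$, the comparison of two averages, the total transit time, the algorithm of [1], the integrality gap, and the rescaling. Beyond elementary integration and Jensen's inequality, we use two standard facts:

- A static flow of positive value can be decomposed, in polynomial time, into flows on at most $m$ cycles and $s$-$t$-paths.
- Linear programs with rational data can be solved in polynomial time [8].

Several ideas are inherited. The static problem, the use of Jensen's inequality, and identity (3) below come from [10]. Emulating fixed transit times by waiting comes from [5, 10], and the bound in Lemma 3.3 is the expression of Ford and Fulkerson. Measuring flow by distance traveled is Edie's definition [4], and linearizing a separable convex program is classical [2]. We also prove two facts that [10] justifies informally, namely (3) and Lemma 2.2.

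Section 2 recalls the model, section 3 proves the theorem, and section 4 adds two remarks.

## 2. The load-dependent model

### 2.1. Definitions

The following spells out the standing hypotheses of [10], with the weaker of the two convexity conditions considered there.

**Assumption 2.1.** Each $\tau_e:[0,\infty)\to(0,\infty]$ is nondecreasing and is finite at some positive rate. The function $c_e$ is convex, and it is continuous on the interval where it is finite.

Continuity is automatic for finite-valued $\tau_e$. In general it is needed for the next definition to make sense. Give every arc length $1$. The *speed* on $e$ at load $y$ is

$$\sigma_e(y):=\begin{cases}1/\tau_e(z)&\text{if } y=c_e(z),\\ 0&\text{if $y$ exceeds all finite values of } c_e.\end{cases}$$

This is $1/\hat\tau_e(y)$ in the notation of [10]. The function $\sigma_e$ is bounded, nonincreasing, and left-continuous. The product $y\,\sigma_e(y)$ equals $z$ in the first case and $0$ in the second, so

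$$c_e\big(y\,\sigma_e(y)\big)\le y. \tag{1}$$

A *flow over time* with horizon $T$ consists of integrable inflow rates $0\le f_e(\theta)\le u_e$ and loads $\ell_e(\theta)$, for $\theta\in[0,T]$. Flow stays on an arc until it has covered distance $1$, that is,

$$\ell_e(\theta)=\int_0^\theta f_e(\nu)\;\mathbf 1\!\left[\int_\nu^\theta\sigma_e(\ell_e(\xi))\,d\xi<1\right]d\nu. \tag{2}$$

Flow may wait at nodes, but it cannot leave a node before arriving there. The flow *sends $D$ units* if the network holds $D$ units in total, all at $s$ at time $0$ and all at $t$ at time $T$.¹ Should (2) have several solutions, a given flow may use any of them. The flows we construct use the least one.

> ¹ The proof of [10, Lemma 3.1] uses the same convention. One could also let $s$ emit surplus flow that later returns. Our proof of Lemma 3.1 then applies to the $D$ units that end at $t$, because their share $y'$ of a load $y$ satisfies $c_e(y'\sigma_e(y))\le c_e(y'\sigma_e(y'))\le y'$. It also applies to flow sent in packets, with a measure in place of $f_e(\nu)\,d\nu$.

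### 2.2. A basic observation

The dynamics (2) also arise in manufacturing; see [3] for their well-posedness. We need only the following fact, which comes from the standard monotone iteration.

**Lemma 2.2.** *If $f_e\le z$ at all times and $\tau_e(z)<\infty$, then (2) has a least solution, and in it all flow crosses $e$ within time $\tau_e(z)$.*

*Proof.* Write (2) as $\ell=\Phi\ell$. The operator $\Phi$ is monotone, since more load means less speed. If $\ell\le c_e(z)$ at all times, the speed is at least $1/\tau_e(z)$. Then all flow crosses within time $\tau_e(z)$, and hence $\Phi\ell\le z\,\tau_e(z)=c_e(z)$. The iterates $0\le\Phi0\le\Phi^20\le\cdots$ therefore increase to a function $\ell\le c_e(z)$ that lies below every solution. By left-continuity of $\sigma_e$, the inner integrals in (2) decrease to their values for $\ell$, so the indicators increase to theirs. Thus $\ell=\Phi\ell$. ∎

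## 3. The approximation theorem

### 3.1. A static flow of small load

**Lemma 3.1.** *If some flow over time sends $D$ units within time $T$, then there is a static flow $\bar x$ with $|\bar x|=D/T$ and $C(\bar x)\le D$.*

*Proof.* Put $r_e(\theta):=\ell_e(\theta)\,\sigma_e(\ell_e(\theta))$. By (1), at every moment $\theta$,

$$C(r(\theta))\le\sum_{e\in E}\ell_e(\theta)\le D.$$

Since $C$ is convex, the average $\bar x:=\frac1T\int_0^T r(\theta)\,d\theta$ also satisfies $C(\bar x)\le D$.

Now $T\bar x_e$ is the total distance covered on $e$, and every unit that enters $e$ covers distance $1$. Formally, substitute (2) for the first factor of $r_e$ and exchange the order of integration:

$$T\bar x_e=\int_0^T f_e(\nu)\,\min\Big\{1,\int_\nu^T\sigma_e(\ell_e(\theta))\,d\theta\Big\}\,d\nu=\int_0^T f_e(\nu)\,d\nu. \tag{3}$$

The last step holds because $\ell_e(T)=0$. So $T\bar x_e$ is the total amount sent through $e$. These amounts are at most $Tu_e$, balance at every node other than $s$ and $t$, and bring a net amount $D$ to $t$. Hence $\bar x$ is a static flow of value $D/T$. ∎

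The rest of this subsection is needed only for the algorithm. To give polynomial time a meaning, we call an instance *efficiently given* if its data are rational, each $\tau_e$ can be evaluated at rational points in polynomial time, and a rate $b_e>0$ with $\tau_e(b_e)<\infty$ is known for each arc. An infinite capacity can be replaced by $D/\tau_e(0)$, which is an upper bound on $\bar x_e$.

Let $\eta$ be the reciprocal of a positive integer. For each arc $e$, list the rates $u_e,\ u_e/(1+\eta),\ u_e/(1+\eta)^2,\dots$, ending with the first rate $a$ for which $c_e(a)\le\eta D/m$. Let $R_e$ be the set of listed rates of finite load. Consider the following linear program in $x$ and $\lambda\ge0$, which does not involve $T$:

$$
\begin{aligned}
\max\quad&|x|\\
\text{s.t.}\quad&x\text{ is a static flow},\\
&x_e\le\sum_{a\in R_e}\lambda_{ea}\,a,\qquad\sum_{a\in R_e}\lambda_{ea}=1\qquad\text{for all }e\in E,\\
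&\sum_{e\in E}\sum_{a\in R_e}\lambda_{ea}\,c_e(a)\le(1+\eta)D.
\end{aligned}\tag{4}
$$

The list for $e$ ends at the latest when it falls below $\min\{b_e,\ \eta D/(m\,\tau_e(b_e))\}$. So (4) can be written down and solved in time polynomial in the input size and $1/\eta$.

**Lemma 3.2.** *If some flow over time sends $D$ units within time $T$, then every optimal solution of (4) satisfies $C(x)\le(1+\eta)D$ and $|x|\ge D/((1+\eta)T)$.*

*Proof.* Monotonicity and convexity give $c_e(x_e)\le\sum_a\lambda_{ea}c_e(a)$, which proves the first bound.

For the second, take $\bar x$ from Lemma 3.1. Let $a_e$ be the largest listed rate not exceeding $\bar x_e$, or the last listed rate if there is none. In both cases

$$a_e\ge\bar x_e/(1+\eta)\qquad\text{and}\qquad c_e(a_e)\le c_e(\bar x_e)+\eta D/m.$$

Thus $\bar x/(1+\eta)$, with weight $1$ on each $a_e$, is feasible for (4). ∎

### 3.2. Repeating the static flow

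Let a static flow $x$ be a sum of flows of value $x_P$ on $s$-$t$-paths $P$, and put $d_e:=\tau_e(x_e)$. Prescribe the following timetable: flow that enters $e$ at time $\theta$ is due at the head of $e$ at time $\theta+d_e$, and it waits there if it arrives early. As in [10], the *temporally repeated flow* with horizon $H$ follows this timetable and feeds each path $P$ at rate $x_P$ from time $0$ until time $H-\sum_{e\in P}d_e$. Paths longer than $H$ stay unused.

**Lemma 3.3.** *A static flow $x$ with $|x|>0$ and $C(x)<\infty$ yields, for every horizon $H$, a feasible temporally repeated flow that sends at least $H|x|-C(x)$ units.*

*Proof.* Decompose $x$ and cancel the cycles. This preserves $|x|$ and does not increase $C(x)$. Under the timetable, the inflow rate of $e$ never exceeds $\sum_{P\ni e}x_P=x_e$. So the capacities are respected, and by Lemma 2.2 no flow is ever late.

Imagine feeding all paths until time $H$, so that $H|x|$ units leave $s$. Any flow not due at $t$ by time $H$ has entered some arc $e$ during the last $d_e$ time units. Such flow amounts to at most $\sum_e x_ed_e=C(x)$. Withholding it leaves exactly the temporally repeated flow. ∎

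**Theorem 3.4** (Köhler and Skutella [10, Theorem 3.3]). *Let Assumption 2.1 hold, and suppose that some flow over time sends $D$ units from $s$ to $t$ within time $T$. Then a temporally repeated flow does so within time $2T$. For an efficiently given instance and any $\varepsilon>0$, a temporally repeated flow that does so within time $(2+\varepsilon)T$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* By Lemma 3.3, the horizon $H:=(D+C(x))/|x|$ suffices to send at least $D$ units. For the flow of Lemma 3.1, we have $H\le2T$. For the flow of Lemma 3.2 with $\eta:=1/\lceil4/\varepsilon\rceil$, we have

$$H\le(2+\eta)(1+\eta)T\le(2+4\eta)T\le(2+\varepsilon)T.$$

The amount sent is continuous and piecewise linear in the horizon, with breakpoints at the path lengths, so the horizon can be shortened until exactly $D$ units are sent. The algorithm solves (4), decomposes the resulting flow into paths, and sets the horizon in this way. ∎

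## 4. Concluding remarks

The bicriteria result [10, Corollary 3.4] follows in the same way. For $\alpha\ge1$, the horizon $((\alpha-1)D+C(x))/|x|$ suffices to send $(\alpha-1)D$ units. It is at most $\alpha T$ for the flow of Lemma 3.1 and at most $(\alpha+\eta)(1+\eta)T$ for the flow of Lemma 3.2.

We chose the program (4) for its short analysis and claim no gain in running time. Its size is polynomial in $1/\varepsilon$, which is enough for the theorem as stated in [10], whereas the rescaling used there lengthens the input only logarithmically in $1/\varepsilon$. Lemmas 3.1 and 3.3 can be combined with that method, or with any other that approximately maximizes $|x|$ subject to $C(x)\le D$.

## References

[1] R. K. Ahuja and J. B. Orlin, *A capacity scaling algorithm for the constrained maximum flow problem*, Networks, 25 (1995), pp. 89–98.

[2] A. Charnes and C. E. Lemke, *Minimization of non-linear separable convex functionals*, Naval Res. Logist. Quart., 1 (1954), pp. 301–312.

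[3] J.-M. Coron, M. Kawski, and Z. Wang, *Analysis of a conservation law modeling a highly re-entrant manufacturing system*, arXiv:0907.1274, 2009.

[4] L. C. Edie, *Discussion of traffic stream measurements and definitions*, in Proceedings of the Second International Symposium on the Theory of Traffic Flow, OECD, Paris, 1965, pp. 139–154.

[5] L. Fleischer and M. Skutella, *The quickest multicommodity flow problem*, in Integer Programming and Combinatorial Optimization, Lecture Notes in Comput. Sci. 2337, Springer, Berlin, 2002, pp. 36–53.

[6] L. R. Ford and D. R. Fulkerson, *Constructing maximal dynamic flows from static flows*, Oper. Res., 6 (1958), pp. 419–433.

[7] A. Hall, K. Langkau, and M. Skutella, *An FPTAS for quickest multicommodity flows with inflow-dependent transit times*, in Approximation, Randomization, and Combinatorial Optimization, Lecture Notes in Comput. Sci. 2764, Springer, Berlin, 2003, pp. 71–82.

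[8] L. G. Khachiyan, *A polynomial algorithm in linear programming*, Soviet Math. Dokl., 20 (1979), pp. 191–194.

[9] E. Köhler, K. Langkau, and M. Skutella, *Time-expanded graphs for flow-dependent transit times*, in Algorithms—ESA '02, Lecture Notes in Comput. Sci. 2461, Springer, Berlin, 2002, pp. 599–611.

[10] E. Köhler and M. Skutella, *Flows over time with load-dependent transit times*, SIAM J. Optim., 15 (2005), pp. 1185–1202.
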